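# Storage Bounds for Fast Partition-Based Cross-Validation With Robust Centering and Scaling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast cross-validation summarizes a data set once and recovers each fold's preprocessed $\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf Y$ from the summary and the validation rows. Engstrøm and Jensen do this without leakage for the mean and standard deviation, both of which a single outlier can ruin. We determine how much robustness the approach can support. Suppose that centers and scales must resist $b$ outliers per column, and that the summary must serve every validation partition of size $v\ge b$. Then exactly $b+2$ real numbers per column are necessary and sufficient. The lower bound is unconditional and covers all equivariant semialgebraic estimators and all piecewise continuous summaries. It is attained by an explicit estimator built from $b+2$ power sums, which is the mean and standard deviation when $b=0$ and keeps the running time independent of the number of folds. If the summary need only serve one given partitioning into $P$ folds, a square-root law holds instead: the optimal size is $\Theta(1+\min(\sqrt b,v,P))$ per column.

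## 1 | Introduction

Many calibration models depend on data matrices $\mathbf X\in\mathbb R^{N\times K}$ and $\mathbf Y\in\mathbb R^{N\times M}$ through $\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf Y$. In $P$-fold cross-validation, these products are needed for every training partition, with preprocessing fitted to that partition alone. Engstrøm and Jensen [1] obtain all of them, centered and scaled, in $\Theta(NK(K+M))$ operations. After one pass over the data, their algorithm handles each fold by reading only its validation rows. Besides the raw products, it needs two numbers per column, the sum and the sum of squares.

One faulty measurement can move a mean and a standard deviation arbitrarily far, so robust centers and scales are often recommended [2]. We ask whether the same mechanism can deliver them. Showing that the median needs a large summary would not settle this, because another estimator might be equally resistant and much cheaper. We therefore minimize over the estimator as well as the algorithm.

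The answer depends on when the partitioning is chosen. The summary in [1] does not depend on it and can be reused across repeated cross-validations. With this property, resisting $b$ outliers requires at least $\min(b,v)+2$ entries per column, where $v$ is the size of a validation partition (Proposition 6). We construct a center and scale for which $b+2$ entries suffice (Propositions 1 and 3). If the summary may be tailored to one partitioning, the disjointness of the folds reduces the dependence on $b$ to order $\sqrt b$, and no further (Propositions 5 and 6).

Section 2 reviews earlier work, and Section 3 defines the model. Sections 4 and 5 give upper bounds from power sums and order statistics, and Section 6 proves the lower bounds. Section 7 treats centering without scaling and collects the results. Section 8 concludes.

## 2 | Related Work

Subtracting validation contributions from matrix products goes back to Lindgren et al. [3]. Liland et al. [4] handle training partition centering of $\mathbf X\mathbf X^T$. The closest work is [1], whose algorithmic outline we retain. These papers do not consider resistance to outliers.

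Our notion of resistance is a uniform version of finite-sample breakdown [5], applied column by column as for cellwise outliers [6]. Munro and Paterson [7] bound the memory needed for exact medians in streams. The remedian [8] trades resistance for storage, and Gan et al. [9] approximate quantiles from power sums.

Recovering a result from a summary and the removed rows is also the central-memory model of machine unlearning. Ghazi et al. [10] and Cherapanamjeri et al. [11] prove memory lower bounds there for classification tasks. Radić et al. [12] prove bounds that depend on the particular learner and its retraining targets. Like these works, we use several deletions to expose independent information. We know of no earlier bound that holds for all resistant estimators at once. Counting real numbers by a dimension argument is in the spirit of Abelson [13].

Our estimator combines two known objects. One is a high derivative of the polynomial whose roots are the data, for which Hoskins and Steinerberger [14] prove a Hermite limit. The other is the finite free Fisher information of a real-rooted polynomial; see Garza-Vargas et al. [15]. We have not seen them used for robust estimation. Sum-of-squares identities like that of Lemma 1 are classical tools for Newton's inequalities [16].

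## 3 | Cross-Validation From a Summary

A validation partition is a set $V\subseteq\{1,\dots,N\}$ of size $v\ge1$. Its complement $T$ is the training partition, of size $n=N-v$. We assume $n\ge 2b+2$ throughout. As in [1], arithmetic is exact and storage is counted in real entries.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This includes everything computed by a bounded number of arithmetic operations, comparisons, and extractions of polynomial roots.

**Definition 1.** A *rule* is a pair of symmetric semialgebraic functions $c,s:\mathbb R^n\to\mathbb R$ such that $c(\alpha x+t)=\alpha c(x)+t$ and $s(\alpha x+t)=\alpha s(x)$ for all $\alpha>0$ and $t\in\mathbb R$. It is *$b$-resistant* if there is a constant $C$, possibly depending on $n$ and $b$, such that
$$\operatorname{dist}(c(x),I_G)\le C|I_G|,\qquad \gamma_G/C\le s(x)\le C|I_G|$$
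for every $x$ and every set $G$ of $n-b$ indices. Here $I_G$ is the smallest interval containing the entries of $x_G$, and $\gamma_G$ is the least distance between two of those entries.

We think of $G$ as the good samples. Whatever the other $b$ values are, the center stays near the good ones, and the scale neither explodes nor collapses. The mean and standard deviation are $0$-resistant. The median and median absolute deviation are $b$-resistant for $n\ge2b+4$.

**Definition 2.** Fix a rule and a family $\mathcal V$ of validation partitions. A *summary with $D$ entries* assigns to each $\mathbf X\in\mathbb R^{N\times K}$ a vector $\mathcal S(\mathbf X)\in\mathbb R^D$ and a label from a finite set, subject to two conditions.

1. On some dense open set, $\mathcal S$ is continuous and the label is locally constant.
2. For each $V\in\mathcal V$, the center and scale of every column of $\mathbf X_T$ are determined by $V$, $\mathbf X_V$, $\mathcal S(\mathbf X)$, and the label.

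The summary serves *arbitrary partitionings* if $\mathcal V$ contains all sets of size $v$. It serves a *fixed partitioning* if $\mathcal V$ consists of $P$ disjoint sets and $N=Pv$.

The first condition excludes interleaving the digits of many numbers, and every semialgebraic summary satisfies it. The second asks for the statistics needed to preprocess the products and the validation rows. A summary may mix columns and need not be additive or mergeable. Neither the time to build and decode it nor the size of its label is restricted.

## 4 | Cross-Validation With Power Sums

Put $m=b+1$ and $d=b+2$, and let $e_j$ denote the elementary symmetric polynomial of degree $j$. For a training column $x\in\mathbb R^n$, define
$$g_x(t)=e_d(t-x_1,\dots,t-x_n)=\sum_{j=0}^d(-1)^j\binom{n-j}{d-j}e_j(x)\,t^{d-j}.\tag{1}$$
By Newton's identities, the first $d$ power sums of $x$ determine $g_x$. With $w_i=t-x_i$, we have
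$$\frac{\mathrm d}{\mathrm dt}e_j(w)=(n-j+1)\,e_{j-1}(w).\tag{2}$$
Thus $g_x$ is a multiple of the $(n-d)$th derivative of $\prod_i(t-x_i)$, and its roots $r_1,\dots,r_d$ are real.

The idea is that each outlier can pull away only one root, so two roots remain among the good values. Moreover, outliers cannot produce a very close pair of roots elsewhere. We therefore give most weight to roots that are close to each other.

**Definition 3.** If the roots of $g_x$ are distinct, let $u_i=\sum_{j\ne i}(r_i-r_j)^{-1}$ and $\Phi=\sum_iu_i^2$. The *power sum rule* is
$$c(x)=\frac1\Phi\sum_{i=1}^d r_iu_i^2,\qquad s(x)=\sqrt{\frac{ndm}{4\Phi}}.$$
If $g_x$ has a multiple root, then $c(x)$ is that root and $s(x)=0$.

Lemma 2 shows that a multiple root is unique. The rule is symmetric, semialgebraic, and equivariant. On expanding the squares in $\Phi$, the cross terms from each triple of roots cancel, so
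$$\Phi=\sum_{i\ne j}(r_i-r_j)^{-2}>0.\tag{3}$$

Write $\bar x$ and $\sigma$ for the mean and the Bessel-corrected standard deviation. For $b=0$, the roots are $\bar x\pm\sigma/\sqrt n$, so $(c,s)=(\bar x,\sigma)$ as in [1]. For $b=1$ and $\sigma>0$, the definition reduces to
$$c=\bar x-\delta,\qquad s^2=\sigma^2-n\delta^2,\qquad \delta=\frac{\sum_i(x_i-\bar x)^3}{(n-1)(n-2)\sigma^2}.$$
For example, $x=(-1,0,1,z)$ gives $c\to0$ and $s\to2$ as $z\to\infty$.

Algorithm 1 evaluates the rule without finding the roots. For monic $g$ of degree $d$, let $\operatorname{tr}(H)$ be the coefficient of $t^{d-1}$ in $Hg'\bmod g$.

**Algorithm 1** Fast Cross-Validation With Resistant Centering and Scaling

**Input:** $\mathbf X$, $\mathbf Y$, $b$, and a partitioning whose training partitions have at least $2b+2$ rows.

1. Store $\mathbf X^T\mathbf X$, $\mathbf X^T\mathbf Y$, and the first $d$ power sums of each column.
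2. For each validation partition $V$, perform steps 3–6.
3. Subtract the contributions of the rows in $V$ from a copy of the stored quantities.
4. For each column, form (1) and divide by its leading coefficient to obtain $g$.
5. If $\gcd(g,g')$ is nonconstant, let $c$ be the mean of its roots and $s=0$. Otherwise, compute $H=g''/(2g')\bmod g$ and $\Phi=\operatorname{tr}(H^2)$, and set $c=\operatorname{tr}(tH^2)/\Phi$ and $s=\sqrt{ndm/(4\Phi)}$.
6. Collect the centers, scales, and training column sums in row vectors $\mathbf c,\mathbf s,\mathbf p$, replacing zero scales by 1. Output the following matrix and its analog with $\mathbf X$ in place of $\mathbf Y$, where $\oslash$ is entrywise division:
$$\left(\mathbf X_T^T\mathbf Y_T-\mathbf c_X^T\mathbf p_Y-\mathbf p_X^T\mathbf c_Y+n\,\mathbf c_X^T\mathbf c_Y\right)\oslash\left(\mathbf s_X^T\mathbf s_Y\right).$$

### 4.1 | Correctness

We first show that two roots of $g_x$ can be close only where most of the data lie. For $w\in\mathbb R^n$ and index sets $S$ and $B$, write
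$$w_S=\prod_{i\in S}w_i,\qquad A_B=\sum_{S\supseteq B,\ |S|=m}w_S,\qquad E_j=\binom mj^{-1}\sum_{|B|=j}A_B^2.$$

**Lemma 1.** *We have $\sum_{j=0}^mE_j=(m+1)\left(e_m(w)^2-e_{m-1}(w)e_{m+1}(w)\right)$.*

*Proof.* Let $|S|=|S'|=m$ and $|S\setminus S'|=l$. On the left, the ordered pair $(S,S')$ contributes $w_Sw_{S'}$ with weight
$$\sum_j\frac{\binom{m-l}j}{\binom mj}=\sum_j\frac{\binom{m-j}l}{\binom ml}=\frac{m+1}{l+1}.$$
A monomial with $m-l$ squared variables and $2l$ unsquared variables arises from $\binom{2l}l$ such pairs. Its coefficient on the right is $(m+1)\left(\binom{2l}l-\binom{2l}{l-1}\right)=\frac{m+1}{l+1}\binom{2l}l$, which agrees. □

**Lemma 2.** *If $r_i$ is a multiple root of $g_x$, then at least $n-b$ entries of $x$ equal $r_i$. If all roots are distinct and $q\ge m$ entries of $x$ are at distance at least $W$ from $r_i$, then*
$$W|u_i|\le\frac{(n-b)\,m^{3/2}}{2\sqrt q}.$$

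*Proof.* Set $w_l=r_i-x_l$, so that $e_{m+1}(w)=0$. Since $E_0=e_m(w)^2$, Lemma 1 gives
$$\sum_{j=1}^mE_j=m\,e_m(w)^2.\tag{4}$$
At a multiple root, $e_m(w)=0$ by (2). Hence $E_m=\sum_{|S|=m}w_S^2=0$, and at most $m-1=b$ entries of $w$ are nonzero.

For the second claim, we may assume $W>0$. Choose a uniformly random sequence $l_1,\dots,l_m$ of distinct indices among the $q$ given ones, and put $B_j=\{l_1,\dots,l_j\}$. Every set of $m-1$ indices omits some $l_j$. Grouping these sets by the first omitted one gives
$$e_{m-1}(w)=\sum_{j=1}^mA_{B_j}/w_{l_j}.$$
For $j\ge1$, we have $\mathbb E A_{B_j}^2\le\binom qj^{-1}\binom mjE_j\le(m/q)E_j$. Taking expectations and using Cauchy–Schwarz and (4),
$$W|e_{m-1}(w)|\le\sqrt{m/q}\,\sum_{j=1}^m\sqrt{E_j}\le\frac{m^{3/2}}{\sqrt q}\,|e_m(w)|.$$
Finally, $u_i=g_x''(r_i)/(2g_x'(r_i))=(n-b)e_{m-1}(w)/(2e_m(w))$ by (2). □

Next we show that a close pair of roots always exists. Let $\sigma_G$ be the Bessel-corrected standard deviation of $x_G$.

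**Lemma 3.** *If the roots of $g_x$ are distinct and $|G|=n-b$, then $1/\Phi\le dm\,\sigma_G^2/(n-b)$.*

*Proof.* Translate so that $x_G$ has mean zero. Since $n-b\ge d$, formula (1) defines a polynomial $g_{x_G}$, whose monic form begins
$$t^d-\frac{dm\,\sigma_G^2}{2(n-b)}\,t^{d-2}+\cdots.$$
The squares of its roots sum to $dm\sigma_G^2/(n-b)$. These $d$ roots therefore lie in a closed interval $J$ with $|J|^2\le2dm\sigma_G^2/(n-b)$.

Now append the remaining $b$ values one at a time. If $z$ is appended to a list $y$ of length $d-1+\nu$, where $\nu\ge1$, then (2) gives $g_{(y,z)}=g_y+(t-z)g_y'/\nu$. Equivalently,
$$\nu(t-z)^{\nu-1}g_{(y,z)}=\left((t-z)^\nu g_y\right)'.$$
By Rolle's theorem with multiplicities, the number of roots in $J$ drops by at most one, whether or not $z\in J$. At least $d-b=2$ roots remain in $J$, so $\Phi\ge2/|J|^2$ by (3). □

**Proposition 1.** *Let $\lambda$ be the length of the shortest interval containing $\lfloor n/2\rfloor+1$ entries of $x$. For every $G$ of size $n-b$, the power sum rule satisfies*
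$$\operatorname{dist}(c,I_G)\le d^3\sigma_G,\qquad \frac{\lambda}{3d}\le s\le d^2\sigma_G.$$
*In particular, it is $b$-resistant with a constant independent of $n$.*

*Proof.* If $g_x$ has a multiple root, then $n-b$ entries equal $c$ by Lemma 2. In that case, $c\in I_G$ and $\lambda=s=0$.

Otherwise, Lemma 3 and $n\le2(n-b)$ give $s^2\le d^2m^2\sigma_G^2/2$.

For the lower bound on $s$, assume $\lambda>0$. At least $\lceil n/2\rceil\ge m$ entries are at distance at least $\lambda/2$ from any given root. Lemma 2 gives $u_i^2\le2nm^3/\lambda^2$. Hence $\Phi\le2ndm^3/\lambda^2$ and $s^2\ge\lambda^2/(8m^2)$.

For the center, apply Lemma 2 to the entries in $G$, with $W_i=\operatorname{dist}(r_i,I_G)$. Convexity of the distance, the inequality $\sum_i|u_i|\le\sqrt{d\Phi}$, and Lemma 3 yield
$$\operatorname{dist}(c,I_G)\le\frac1\Phi\sum_iW_iu_i^2\le\frac{m^{3/2}\sqrt{n-b}}2\sqrt{\frac d\Phi}\le\frac{dm^2}2\,\sigma_G.$$

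Resistance follows from $\sigma_G\le|I_G|$ and $\lambda\ge\gamma_G$. The latter holds because any $\lfloor n/2\rfloor+1\ge b+2$ entries include two from $G$. □

On large samples without dominant values, the rule agrees with ordinary centering and scaling. The argument is a deterministic form of the Hermite limit in [14].

**Proposition 2.** *Fix $b$. If $n\to\infty$ and $\max_i|x_i-\bar x|/(\sigma\sqrt n)\to0$, then $\sqrt n\,(c-\bar x)/\sigma\to0$ and $s/\sigma\to1$.*

*Proof.* Normalize to $\bar x=0$ and $\sigma=n^{-1/2}$. The second power sum tends to 1, and every other power sum of fixed positive degree tends to 0. By Newton's identities, $e_j(x)$ tends to the coefficient of $\tau^j$ in $\exp(-\tau^2/2)$.

By (1), $d!\,g_x(t/n)$ then tends to the Hermite polynomial $\mathrm{He}_d(t)$. Its roots $h_i$ are simple and symmetric about zero, with $\sum_ih_i^2=dm$ and $\sum_{j\ne i}(h_i-h_j)^{-1}=h_i/2$. Thus $nr_i\to h_i$, $u_i/n\to h_i/2$, and $\Phi/n^2\to dm/4$. It follows that $nc\to0$ and $ns^2\to1$. □

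**Proposition 3.** *Algorithm 1 returns the products of $\mathbf X_T$ and $\mathbf Y_T$, centered and scaled by the power sum rule fitted to $T$. The rule has a summary with $b+2$ entries per column, and no label, for arbitrary partitionings.*

*Proof.* Step 3 gives the training products and power sums, so $g$ is the monic form of (1) for the training column. If $g$ has a multiple root, that root is the only root of $\gcd(g,g')$.

Otherwise, $g'$ is invertible modulo $g$, and $H(r_i)=u_i$. Lagrange interpolation at the roots gives $\operatorname{tr}(F)=\sum_iF(r_i)$ for every polynomial $F$. Step 5 therefore evaluates Definition 3. Step 6 expands the product of the centered matrices and divides by the scales. □

### 4.2 | Computational Complexity

**Proposition 4.** *If $b\le N/P$, then Algorithm 1 requires $O(N(K+b)(K+M))$ operations.*

*Proof.* Each row is processed once in step 1 and once in step 3, at cost $O((K+d)(K+M))$. Newton's identities, the extended Euclidean algorithm, and multiplication modulo $g$ cost $O(d^2)$ per column and fold. The remaining work is $O(K(K+M))$ per fold. The claim follows from $P\le N$ and $Pd\le3N$. □

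## 5 | Cross-Validation With Order Statistics

Order statistics can be cheaper when validation partitions are small or fixed in advance. Write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted training values. Let $\kappa$ be the largest integer with $\kappa(\kappa+1)/2\le b$, so that $\kappa=\sqrt{2b}+O(1)$.

**Lemma 4.** *For arbitrary partitionings, any one training order statistic can be recovered from $v+1$ stored entries and the validation values. For a fixed partitioning, $x_{(b+1)}$ can be recovered from $\min(\kappa+2,v+1,P)$ entries, as many integer counts, and the validation values. The same holds for $x_{(n-b)}$.*

*Proof.* After a value $z$ is removed from a sorted list $y$, the new $l$th entry is $y_l$ if $y_l<z$, and $y_{l+1}$ otherwise. Repeating this $v$ times recovers $x_{(i)}$ from the order statistics of ranks $i,\dots,i+v$ in the full column.

For a fixed partitioning, sort the full column, breaking ties by row. In each fold, $x_{(b+1)}$ has rank $b+1+j$ in the full column, for an offset $0\le j\le v$. That fold has exactly $j$ validation rows among the first $b+j$ ranks.

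Let $j_1<\dots<j_r$ be the distinct offsets. The validation partitions are disjoint, so $j_1+\dots+j_r\le b+j_r$. This gives $(r-2)(r-1)/2\le b$, and hence $r\le\kappa+2$. Also, $r\le\min(v+1,P)$.

Store the corresponding values $y$, each with the number of column entries that are at most $y$. Subtracting the number of validation values at most $y$ gives the training count. The answer is the least stored $y$ whose training count exceeds $b$. Reversing the order handles $x_{(n-b)}$. □

**Proposition 5.** *If $n\ge3b+2$, some $b$-resistant rule has a summary with $2v+2$ entries per column for arbitrary partitionings, and one with $2\min(\kappa+2,v+1,P)$ entries per column for a fixed partitioning.*

*Proof.* Let $c$ and $s$ be the midpoint and length of $[x_{(b+1)},x_{(n-b)}]$. This interval lies in every $I_G$ and contains at least $n-3b\ge2$ entries of $x_G$, so the rule is $b$-resistant. Apply Lemma 4 to both endpoints, with the counts forming the label. □

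## 6 | Lower Bounds

Consider a column whose values have vastly different magnitudes. We show that any resistant rule withstands some number $\beta$ of the largest values and reacts to the next one. Validation partitions that remove different numbers of large values then expose different entries, each of which costs the summary one dimension. Equivariance costs two more.

We use an ordered field to make "vastly different" precise. Order $\mathbb R(\xi_1,\dots,\xi_N)$ so that each $\xi_i$ exceeds every element of $\mathbb R(\xi_{i+1},\dots,\xi_N)$, and let $\mathbb F$ be its real closure. We need the following standard facts [17, 18].

- **Transfer.** Real semialgebraic functions extend to $\mathbb F$ and retain their first-order properties. They commute with embeddings of real closed fields that fix $\mathbb R$.
- **Degrees.** Each nonzero $z\in\mathbb F$ has a unique degree $\deg z=(q_1,\dots,q_N)\in\mathbb Q^N$ such that $|z|/\prod_i\xi_i^{q_i}$ lies between two positive reals. Degrees add under multiplication. An element of lexicographically larger degree is infinitely larger in absolute value.
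- **Residues.** Let $\deg_Lz$ be the first $L$ coordinates of $\deg z$. The elements with $\deg_Lz\le0$, together with 0, form a ring. Each differs from a unique element $\operatorname{res}_Lz$ of the real closure of $\mathbb R(\xi_{L+1},\dots,\xi_N)$ by zero or by an element with $\deg_L<0$. The map $\operatorname{res}_L$ is a ring homomorphism.

Informally, $\operatorname{res}_L$ sends $\xi_1,\dots,\xi_L$ to infinity in turn. The *leading index* of $z$ is the position of the first nonzero coordinate of $\deg z$. We use the same construction and notation for $n$ variables $\eta=(\eta_1,\dots,\eta_n)$. Algebraic independence is over $\mathbb R$ unless stated otherwise.

Fix a $b$-resistant rule, and put $f=|c|+s$.

**Lemma 5.** *The leading index of $f(\eta)$ is $\beta+1$ for some $\beta$ with $b\le\beta\le n-b-2$. The residues $\tilde c=\operatorname{res}_\beta c(\eta)$ and $\tilde s=\operatorname{res}_\beta s(\eta)$ exist. There are two indices in $\{\beta+1,\dots,n\}$, called pivots, such that $\tilde c$, $\tilde s$, and the $\eta_i$ at the other indices of this set are algebraically independent.*

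*Proof.* Resistance with $G=\{b+1,\dots,n\}$ gives $f(\eta)\le(2C+1)\eta_{b+1}$. Resistance with $G=\{1,\dots,n-b\}$ gives $s(\eta)\ge\eta_{n-b-1}/(2C)$. The leading index of $f(\eta)$ therefore lies between $b+1$ and $n-b-1$. Since $\deg_\beta f(\eta)=0$ and $1\le s(\eta)\le f(\eta)$, both residues exist and $\tilde s\ne0$.

For real $\alpha>0$ and $t$, the substitution $\eta_i\mapsto\alpha\eta_i+t$ extends to an automorphism of the real closure. It preserves degrees and the real closure of $\mathbb R(\eta_{\beta+1},\dots,\eta_n)$, so it commutes with $\operatorname{res}_\beta$. By equivariance, it sends $(\tilde c,\tilde s)$ to $(\alpha\tilde c+t,\alpha\tilde s)$.

Suppose that a real polynomial $Q$ vanishes at $(\tilde c,\tilde s)$. Then $Q(\alpha\tilde c+t,\alpha\tilde s)$ vanishes for all such $\alpha$ and $t$, and hence identically in them. This change of variables is invertible because $\tilde s\ne0$, so $Q=0$.

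Thus $\tilde c$ and $\tilde s$ are independent. By the exchange lemma, they can be completed to a transcendence basis of the real closure of $\mathbb R(\eta_{\beta+1},\dots,\eta_n)$ using all but two of these variables. □

**Definition 4.** Validation partitions $V_0,\dots,V_k$, with complements $T_0,\dots,T_k$, form a *staircase* if the following holds for some integer $a$ with $0\le a\le v-k$. Split $\{1,\dots,N\}$, in order, into a *head* of $\beta+a$ indices, a *middle* of $k$ indices, and a *tail*.

1. Each $V_j$ has exactly $a+j$ elements in the head and none in the middle.
2. When $T_k$ is listed in increasing order, its two elements at the pivot positions belong to no $V_j$.

**Lemma 6.** *For a staircase with $U=\bigcup_jV_j$, the following $k+2+|U|$ elements are algebraically independent:*
$$f(\xi_{T_0}),\dots,f(\xi_{T_{k-1}}),\quad c(\xi_{T_k}),\quad s(\xi_{T_k}),\quad(\xi_i)_{i\in U}.\tag{5}$$

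*Proof.* For $T=\{t_1<\dots<t_n\}$, the substitution $\eta_i\mapsto\xi_{t_i}$ preserves order and extends to an embedding $\varphi_T$ of real closures. It commutes with $c$ and $s$, and it moves coordinate $i$ of a degree to coordinate $t_i$. The leading index of $f(\xi_T)$ is therefore $t_{\beta+1}$.

Let $L=\beta+a+k$, the last index before the tail. We divide (5) into large and small elements.

The *large* elements are the $f(\xi_{T_j})$ with $j<k$ and the $\xi_i$ with $i\in U$ in the head. Since $T_j$ has $\beta-j$ elements in the head, the leading index of $f(\xi_{T_j})$ is the $(j+1)$th middle index. The large elements thus have distinct leading indices, all at most $L$. Their vectors $\deg_L$ are linearly independent.

The *small* elements are $c(\xi_{T_k})$, $s(\xi_{T_k})$, and the $\xi_i$ with $i\in U$ in the tail. Exactly $\beta$ elements of $T_k$ are at most $L$, so $\operatorname{res}_L\circ\varphi_{T_k}=\varphi_{T_k}\circ\operatorname{res}_\beta$. The residues of the small elements are therefore $\varphi_{T_k}(\tilde c)$, $\varphi_{T_k}(\tilde s)$, and the $\xi_i$ themselves.

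By Lemma 5 and condition 2, the first two residues and those $\xi_i$ with $i\in T_k$ are independent. They are all algebraic over $\mathbb R(\xi_{T_k})$, and the remaining $\xi_i$ are independent over that field. Hence all the residues are independent. Consequently, every nonzero real polynomial in the small elements has nonzero residue and has $\deg_L=0$.

Now take a nonzero real polynomial in all of (5), and group its terms by monomials in the large elements. The groups are nonzero and have pairwise distinct values of $\deg_L$. One of them dominates, so their sum is nonzero. □

**Lemma 7.** *If $\mathcal V$ contains a staircase $V_0,\dots,V_k$, then every summary has at least $K(k+2)$ entries.*

*Proof.* Let $\Psi:\mathbb R^N\to\mathbb R^{k+2+|U|}$ be the semialgebraic map given by (5), with a real column in place of $\xi$. It is smooth on the set $\Omega$ where some nonzero real polynomial does not vanish, and that polynomial does not vanish at $\xi$.

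If the semialgebraic set $\Psi(\Omega)$ had empty interior, a nonzero real polynomial would vanish on it. By transfer, it would vanish at $\Psi(\xi)$, contradicting Lemma 6. By Sard's theorem, $\Psi$ is therefore a submersion on a nonempty open set.

Applying $\Psi$ to each column gives a submersion on a nonempty open subset of $\mathbb R^{N\times K}$. Shrink this subset so that $\mathcal S$ is continuous and the label is constant. The submersion has a continuous local right inverse $y\mapsto\mathbf X(y)$, defined on an open subset of $\mathbb R^{K(k+2+|U|)}$.

The summary and the rows in $U$ determine all centers and scales on $T_0,\dots,T_k$, so they determine $y$. Thus
$$y\mapsto\big(\mathcal S(\mathbf X(y)),\ \mathbf X(y)_U\big)\in\mathbb R^{D+K|U|}$$
is continuous and injective. Invariance of domain gives $D+K|U|\ge K(k+2+|U|)$. □

It remains to find long staircases. Overlapping validation partitions can share their large values. Disjoint ones need $0+1+\dots+k$ of them, which is the source of the square root.

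**Proposition 6.** *Every summary for a $b$-resistant rule has at least $K(k+2)$ entries, where*

- *$k=\min(b,v)$ for arbitrary partitionings;*
- *$k=\max(0,\min(\kappa,v,P-4))$ for a fixed partitioning.*

*Proof.* Put $a'=v-k-a$. The tail has $n-\beta+a'$ indices, of which $V_j$ must contain $a'+k-j$. Assign any $a'$ of them to $V_k$. The other $n-\beta$ occupy positions $\beta+1,\dots,n$ of $T_k$. Call these *free*, except for the two at pivot positions. There are $n-\beta-2\ge b$ free indices.

For arbitrary partitionings, take $a=0$. Let $V_j$ consist of the first $j$ head indices, the $a'$ tail indices of $V_k$, and $k-j$ free indices. This is possible because $k\le b\le\beta$, and it gives a staircase. The same construction covers a fixed partitioning with $k=0$.

For a fixed partitioning with $k\ge1$, the sets must be disjoint. Put $h=k(k+1)/2\le b$. We need $(k+1)a+h$ head indices and $ka'+h$ free indices, so it suffices to have
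$$ka+h\le\beta\qquad\text{and}\qquad ka'+h\le n-\beta-2.$$
Choose $a=\min(v-k,\lfloor(\beta-h)/k\rfloor)$, which is nonnegative and satisfies the first inequality. If $a=v-k$, then $a'=0$, and the second follows from $h\le b$. Otherwise, $ka\ge\beta-h-k+1$, and
$$ka'+h=k(v-k)-ka+h\le kv+2k-1-\beta\le n-\beta-2,$$
because $n=(P-1)v\ge(k+3)v\ge kv+2k+1$.

The rule is symmetric, so in the fixed case we may renumber the rows to make these disjoint sets folds of the given partitioning. Lemma 7 completes the proof in both cases. □

**Proposition 7.** *If $b\le v$, the least number of entries in a summary for arbitrary partitionings, over all $b$-resistant rules, is exactly $K(b+2)$.*

*Proof.* Combine Propositions 1, 3, and 6. □

In particular, two entries per column cannot resist even one outlier. Counting the raw products, the summary in [1] has $\Theta(K(K+M))$ entries for $K+M$ columns. For arbitrary partitionings, that budget forces $\min(b,v)=O(K)$. Conversely, if $b\le N/P$ and $b=O(K)$, then Algorithm 1 stays within both that budget and the running time of [1].

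## 7 | Preprocessing Combinations

Algorithm 1 supports every combination of centering and scaling of $\mathbf X$ and $\mathbf Y$, by setting unwanted centers to 0 and unwanted scales to 1. Proposition 6, however, uses the scale. For centering alone, we impose a stricter condition on the center. Call a symmetric, semialgebraic, equivariant function $c$ *$b$-bracketed* if $c(x)\in I_G$ for every $G$ of size $n-b$. Medians are examples, as are means trimmed by $b$ values at each end.

**Proposition 8.** *Every summary for a $b$-bracketed center has at least $K(k+1)$ entries, with $k$ as in Proposition 6. For a suitable such center, $\min(2b,v)+1$ entries per column suffice for arbitrary partitionings. For a fixed partitioning, $\min(\kappa+2,v+1,P)$ suffice.*

*Proof.* Repeat Section 6 with $f=c$. Bracketing gives $\eta_{n-b}\le c(\eta)\le\eta_{b+1}$, so $b\le\beta\le n-b-1$. The translation automorphism sends $\tilde c$ to $\tilde c+t$, so $\tilde c$ is transcendental. There is now one pivot, leaving $n-\beta-1\ge b$ free indices. Lemmas 6 and 7 and both staircase constructions apply with $s$ omitted.

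For the upper bounds, $x_{(b+1)}$ is $b$-bracketed, and Lemma 4 applies to it. Alternatively, take the middle root of $e_{2b+1}(t-x_1,\dots,t-x_n)$, which depends on $2b+1$ power sums. By Rolle's theorem, $I_G$ contains at least $(n-b)-(n-2b-1)=b+1$ of the $2b+1$ roots, so it contains the middle one. □

**TABLE 1** | Optimal number of entries per column, for $n\ge3b+2$ and $\mu=\min(\kappa,v,P)$.

| Partitioning | Resistant centering and scaling | Bracketed centering |
|---|---|---|
| Arbitrary, $b\le v$ | exactly $b+2$ | between $b+1$ and $2b+1$ |
| Arbitrary, $v\le b$ | between $v+2$ and $2v+2$ | exactly $v+1$ |
| Fixed | between $\mu-2$ and $2\mu+4$ | between $\mu-3$ and $\mu+2$ |

## 8 | Conclusion

The sum and sum of squares used by Engstrøm and Jensen are the first member of an optimal family of summaries. Up to the size of a validation partition, each further entry per column buys resistance to exactly one further outlier. Fixing the partitioning in advance lowers the cost of $b$ outliers to order $\sqrt b$. Resisting a constant fraction of outliers over arbitrary partitionings with a constant number of folds requires a summary proportional to the data set.

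The constants in Table 1 remain open by a factor of about two in three cases. The lower bounds concern semialgebraic rules and count real entries. They do not bound bits for data of fixed precision, and they do not apply to algorithms that revisit training rows. Finally, high power sums are ill-conditioned, so we expect Algorithm 1 to need exact or extended-precision accumulation. We have not benchmarked it.

## References

1. O.-C. G. Engstrøm and M. H. Jensen, "Fast Partition-Based Cross-Validation With Centering and Scaling for $\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf Y$," *Journal of Chemometrics* (2025), e70008; arXiv:2401.13185.
2. M. Daszykowski, K. Kaczmarek, Y. Vander Heyden, and B. Walczak, "Robust Statistics in Data Analysis: A Review," *Chemometrics and Intelligent Laboratory Systems* 85 (2007).
3. F. Lindgren, P. Geladi, and S. Wold, "Kernel-Based PLS Regression; Cross-Validation and Applications to Spectral Data," *Journal of Chemometrics* 8 (1994).
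4. K. H. Liland, P. Stefansson, and U. G. Indahl, "Much Faster Cross-Validation in PLSR-Modelling by Avoiding Redundant Calculations," *Journal of Chemometrics* 34 (2020).
5. D. L. Donoho and P. J. Huber, "The Notion of Breakdown Point," in *A Festschrift for Erich L. Lehmann* (1983).
6. J. Raymaekers and P. J. Rousseeuw, "Challenges of Cellwise Outliers," arXiv:2302.02156.
7. J. I. Munro and M. S. Paterson, "Selection and Sorting With Limited Storage," *Theoretical Computer Science* 12 (1980).
8. P. J. Rousseeuw and G. W. Bassett, "The Remedian: A Robust Averaging Method for Large Data Sets," *Journal of the American Statistical Association* 85 (1990).
9. E. Gan, J. Ding, K. S. Tai, V. Sharan, and P. Bailis, "Moment-Based Quantile Sketches for Efficient High Cardinality Aggregation Queries," *PVLDB* 11 (2018).
10. B. Ghazi et al., "Ticketed Learning–Unlearning Schemes," *COLT* (2023).
11. Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty, "The Space Complexity of Learning-Unlearning Algorithms," arXiv:2506.13048.
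12. L. Radić, V. Singhal, and A. Sanyal, "Why Forget-Only Unlearning Needs Memorization," arXiv:2610.10519.
13. H. Abelson, "Lower Bounds on Information Transfer in Distributed Computations," *Journal of the ACM* 27 (1980).
14. J. G. Hoskins and S. Steinerberger, "A Semicircle Law for Derivatives of Random Polynomials," arXiv:2005.09809.
15. J. Garza-Vargas, N. Srivastava, and Z. Stier, "Finite Free Information Inequalities," arXiv:2602.15822.
16. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. (Cambridge University Press, 1952), Chapter II.
17. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).
18. A. J. Engler and A. Prestel, *Valued Fields* (Springer, 2005).
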